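# A Finite-Horizon Generalization Result for Convergence in Learning-to-Optimize

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sucker and Ochs gave a PAC-Bayesian lower bound on the probability that a learned optimization algorithm converges to a critical point. Their bound depends on infinitely many iterates of each training trajectory, and truncating it can make it false. We prove a bound for the same asymptotic event that is computed from $T$ iterations and a local regularity constant. Its validity requires no safeguard, no descent and no Kurdyka–Łojasiewicz property, and the update may be stochastic. We then consider algorithms that multiply a gradient or a forward-backward residual by a learned matrix, on definable losses with a random linear term. As $T\to\infty$, the new bound recovers at least the earlier one. For non-smooth, non-convex composite losses and networks with an output bias, it tends to the bound that one would get by observing convergence itself. Counterexamples show that some regularity is necessary, and that the horizon depends optimally on the regularity constant.

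## 1 Introduction

A learned optimization algorithm is trained on sample problems for finitely many iterations. Afterwards, it is run on new problems for as long as the user wishes. A convergence guarantee must therefore extrapolate to unseen problems and to unseen iterations.

Sucker and Ochs (2024) carried out the first extrapolation. They show that sufficient descent, a relative-error condition and boundedness generalize across problems, and these properties imply convergence for Kurdyka–Łojasiewicz (KL) functions. However, each property concerns the entire trajectory. They name this as the main drawback of their result, and their experiments check a finite initial segment. They also leave open how tight the bound is and how to treat stochastic algorithms. This raises the question:

> *Can finitely many iterations give a valid bound on the probability of convergence, and how much is lost by not seeing the rest?*

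Without information beyond the iterates, no positive bound is possible (Example B.1). We show that a crude bound on local derivatives is enough. Moreover, for a large class of unconstrained algorithms and non-smooth, non-convex problems:

> *Almost every convergent trajectory is eventually certified, so nothing is lost in the limit.*

## 2 Related Work

We use ideas from learning-to-optimize, validated numerics and random dynamical systems.

**Learning-to-Optimize with Guarantees.** Convergence can be enforced by tying the learned method to a classical one (Heaton et al., 2023; Martin and Furieri, 2024; Fahy et al., 2024). Statistical guarantees mostly concern performance after a given number of iterations (Sucker et al., 2024; Sambharya and Stellato, 2024; Häusner et al., 2026). Ochs and Sucker (2024) treat general properties of trajectories. The closest work is that of Sucker and Ochs (2024), whose model and PAC-Bayesian step we adopt. To our knowledge, no earlier bound on the convergence probability of an unconstrained learned algorithm is both finitely observable and asymptotically exact. Learned preconditioners of the kind that we study are advocated by Liu et al. (2023).

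**Certificates from Local Data.** Deducing convergence from data at one point is the idea of the Newton–Kantorovich theorem and of Smale (1986). Our certificate is a multi-step, stochastic version of it. Basins of hyperbolic sinks can be enumerated from inside (Graça et al., 2012), whereas stability of piecewise affine systems is undecidable (Blondel et al., 2001). Example B.3 adapts the machine simulations used in that literature.

**Avoidance of Unstable Points.** Random initialization avoids strict saddles (Lee et al., 2019). Muşat and Boumal (2025) prove this for almost every step size, and we reuse their Fubini argument. Qiu et al. (2026) study stochastic saddle avoidance pathwise. Chemnitz and Engel (2024) show that the sign of a Lyapunov exponent decides which interpolating minimizers stochastic gradient descent can approach, under conditions that make the linearization invertible and strongly irreducible. Our Lemma 7.4 only excludes linear convergence, but it covers arbitrary matrices and the exponent zero. Its cone argument is in the spirit of the avalanche principle of Goldstein and Schlag (2001). That linear perturbations make tame problems non-degenerate is well known (Drusvyatskiy et al., 2016).

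## 3 Contributions

- We prove a PAC-Bayesian bound for convergence to a critical point whose empirical term uses $T$ iterations. It holds for all $T$ simultaneously, with the same complexity term as the bound of Sucker and Ochs.
- We identify classes of non-smooth, non-convex problems on which its limit dominates their bound, and on which its limit is exact. Stochastic and non-monotone updates are included.
- We give an explicit horizon for deterministic updates and prove three obstructions to extending the result.

## 4 Simplified Key Idea

Suppose that the residual at the last observed iterate is tiny, and that the linearized algorithm contracts residuals over some block of $m$ steps. Then the remaining path is probably too short to leave the region where the linearization is accurate, so the algorithm converges. This gives an observable sufficient condition.

The main work lies in the converse. A trajectory can converge to a point at which the linearization does not contract, and then it is never certified. We show that such trajectories have probability zero if they converge linearly. The reason is that a whole cone of nearby starting points fails to converge equally fast, which contradicts Lebesgue's density theorem. Finally, on generic problems, the conditions of Sucker and Ochs force linear convergence. For generic hyperparameters, so does convergence itself.

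## 5 Notation

Norms are Euclidean or spectral, $\sigma_1\ge\sigma_2\ge\dots$ are singular values, and $\bar{\mathtt B}_r(z)$ is a closed ball. A point $z$ is *critical* if $0\in\partial\ell(z)$, where $\partial$ is the limiting subdifferential in $z$. A sequence converges *linearly* to $p$ if $\limsup_t\|z_t-p\|^{1/t}<1$. We write $\rho[f]=\int f\,d\rho$. Definability, Lyapunov exponents and the quoted facts (F1)–(F4) are in Appendix A.

## 6 Problem Setup

We minimize a loss $\ell(\cdot,\theta):\mathbb R^d\to(-\infty,\infty]$ with a random parameter $\theta\in\mathscr P$, using
$$z_{t+1}=\mathcal A(h,\theta,z_t,u_{t+1}).$$
The hyperparameter $h\in\mathscr H$ has a prior $\mathbb P_H$, the $u_t\in\mathscr U$ are i.i.d., and $h,\theta,z_0,(u_t)$ are independent. The update is *deterministic* if $\mathscr U$ is a singleton. We write $\mathbb P_{h,\theta}$ for the law given $(h,\theta)$ and suppress these arguments when they are fixed.

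**Assumption 6.1.** The spaces $\mathscr P,\mathscr H,\mathscr U$ are Polish, the maps $\ell$ and $\mathcal A$ are measurable, and $\{(\theta,z):0\in\partial\ell(z,\theta)\}$ is Borel.

Let $\mathtt A_{\rm conv}$ be the event that $(z_t)$ converges to a critical point. It is measurable, because the convergent sequences form a Borel set on which the limit is a Borel map. Put
$$\phi_{\rm conv}(h,\theta)=\mathbb P_{h,\theta}\{\mathtt A_{\rm conv}\},\qquad \mathbb P_\rho\{\mathtt A_{\rm conv}\}=\rho[\mathbb E_\theta\,\phi_{\rm conv}]$$
for a *posterior* $\rho\ll\mathbb P_H$.

Fix $\lambda>0$ and $\varepsilon\in(0,1)$, and let $\theta_1,\dots,\theta_N$ be an i.i.d. data set. For measurable $\phi:\mathscr H\times\mathscr P\to[0,1]$, define
$$\mathcal B(\rho,\phi)=1-\Phi^{-1}_{\lambda/N}\Big(1-\frac1N\sum_{n=1}^N\rho[\phi(\cdot,\theta_n)]+\frac{D_{\rm KL}(\rho\|\mathbb P_H)+\log(1/\varepsilon)}{\lambda}\Big),$$
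where $\Phi_a^{-1}(x)=(1-e^{-ax})/(1-e^{-a})$. This quantity is increasing in $\phi$. We use the bound of Catoni (2007), in its standard form for $[0,1]$-valued losses.

**Theorem 6.2.** For each such $\phi$, with probability at least $1-\varepsilon$, every posterior satisfies $\rho[\mathbb E_\theta\,\phi]\ge\mathcal B(\rho,\phi)$.

Let $\mathtt A$ be the event that $(z_t)\subset\operatorname{dom}\ell$ is bounded and that, for some $a,b>0$ and all $t$,
$$\ell(z_{t+1})+a\|z_{t+1}-z_t\|^2\le\ell(z_t),\qquad\|\xi_{t+1}\|\le b\|z_{t+1}-z_t\|.\tag{1}$$
Here $\xi_t\in\partial\ell(z_t)$ is given by a measurable selection. With $\phi_{\mathtt A}=\mathbb P_{h,\theta}\{\mathtt A\}$, the result that we improve reads as follows.

**Theorem 6.3** (Sucker and Ochs, 2024). Let $\mathscr P$ be Euclidean. Let $\ell\ge0$ be proper, lower semi-continuous and continuous on its domain, let $\partial\ell$ be outer semi-continuous in $(z,\theta)$, and let every $\ell(\cdot,\theta)$ be a KL function. With probability at least $1-\varepsilon$, every posterior satisfies $\mathbb P_\rho\{\mathtt A_{\rm conv}\}\ge\mathcal B(\rho,\phi_{\mathtt A})$.

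We replace $\phi_{\mathtt A}$ by a quantity built from local information.

**Definition 6.4.** A *local model* consists of a residual $R(z)\in\mathbb R^k$, matrices $M(z,u)\in\mathbb R^{k\times k}$ and a number $K(z)\in[1,\infty]$, all jointly measurable with $(h,\theta)$. Whenever $K=K(z)<\infty$, we require the following for all $0<r\le1/K$, $y\in\bar{\mathtt B}_r(z)$ and $u\in\mathscr U$, with $y^+=\mathcal A(y,u)$:

- (M1) $R$ is continuous on $\bar{\mathtt B}_r(z)$, and its zeros there are critical.
- (M2) $\|M(z,u)\|\le K$ and $\|y^+-y\|\le K\|R(y)\|$.
- (M3) If $y^+\in\bar{\mathtt B}_r(z)$, then $\|R(y^+)-M(z,u)R(y)\|\le Kr\|R(y)\|$.

One may set $K=\infty$ wherever nothing is known. The main example is
$$\mathcal A(z,u)=z+B(z,u)R(z),\qquad M(z,u)=I+DR(z)B(z,u),\tag{2}$$
with a residual whose zeros are critical. Suppose that $L\ge1$ bounds the norms and Lipschitz constants of $DR$ and $B(\cdot,u)$ on $\bar{\mathtt B}_{1/(2L^2)}(z)$. Then $K(z)=2L^2$ is valid, because
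$$R(y^+)=\tilde M(y,u)R(y),\qquad\tilde M(y,u)=I+\int_0^1DR\big(y+s(y^+-y)\big)\,ds\;B(y,u).\tag{3}$$

The next assumption is needed only for the tightness of our bound.

**Assumption 6.5.** We have $\theta=(\vartheta,v)$, where $v$ has a Lebesgue density given $\vartheta$. Up to an additive constant, the loss has one of the following forms, with $f,g,F$ depending on $\vartheta$.

- **(a)** $\ell=f-\langle v,\cdot\rangle$ with $f:\mathbb R^d\to\mathbb R$ continuous and definable. The set $\mathtt O$ consists of the points near which $f$ is $C^3$, and $R=\nabla\ell$ on $\mathtt O$.
- **(b)** $\ell=f+g-\langle v,\cdot\rangle$ with $f,g$ definable, $f\in C^3$, and $g+\frac\mu2\|\cdot\|^2$ proper, lower semi-continuous and convex. For a fixed $\tau\in(0,1/\mu)$,
$$R(z)=z-\operatorname{prox}_{\tau g}\big(z-\tau\nabla f(z)+\tau v\big).$$
The set $\mathtt O$ consists of the points near which $R$ is $C^2$.
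- **(c)** $\ell=\frac12\|F-v\|^2$ with $F\in C^\infty(\mathbb R^d,\mathbb R^k)$. Here $R=F-v$ and $\mathtt O=\mathbb R^d$.

On $\mathtt O$, the update and the model are given by (2), and $K$ is locally bounded. Further, $h=(\omega,h')$ and $B$ is a finite sum
$$B=\sum_l\omega_lB_l(h',\theta,z,u),$$
where each $B_l$ is locally bounded and locally Lipschitz in $z\in\mathtt O$, uniformly in $u$. Under the prior, $\omega$ has a density given $h'$. The initial point $z_0$ has a density.

Thus $B$ can be a ReLU network with a linear output layer $\omega$. Its sign, size and spectrum are unconstrained, and the algorithm may diverge. Case (a) includes the training of ReLU networks, case (b) includes $\ell_1$-penalties and definable convex constraints, and case (c) includes mini-batch methods for over-parameterized regression.

In case (b), we say that the algorithm has an *output bias* if one of the following holds:

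- It is deterministic, and one $B_l$ is the identity matrix.
- The space $\mathscr U$ is finite, and the $B_l$ include a basis of the constant $d\times d$ matrices.

## 7 Theoretical Results

### 7.1 Observability

Fix $(h,\theta)$. Write $M_{i,j}(z)=M(z,u_j)\cdots M(z,u_{i+1})$, with $M_{i,i}=I$. For $m\in\mathbb N$, $s\in(0,1]$ and $0<r\le1/K(z)$, put
$$S=\max_{0\le i\le j\le m}\|M_{i,j}(z)\|,\qquad Q=(1+K(z)rS)^m-1,\qquad G=\|M_{0,m}(z)\|+SQ.$$
Let $\mathbb E$ average over $u_1,\dots,u_m$ with $z$ fixed. If $\mathbb E[G^s]<1$, define
$$c(z;m,s,r)=\max\Big\{0,\;1-\Big(\frac{\|R(z)\|}{r^2}\Big)^s\frac{\mathbb E[Q^s]}{1-\mathbb E[G^s]}\Big\}.\tag{4}$$
In all other cases, put $c=0$. The *score* $c_T(z)$ is the maximum of (4) over $m\le T$ and $s,r\in\{1,2^{-1},\dots,2^{-T}\}$. For deterministic updates, we round a positive score up to $1$. Our empirical term is
$$\phi_T(h,\theta)=\mathbb E_{h,\theta}[c_T(z_T)].$$
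It involves $T$ iterations and products of at most $T$ matrices evaluated at $z_T$.

Let $\phi_{\rm lin}(h,\theta)$ be the probability of linear convergence to a critical point at which $R$ vanishes.

**Lemma 7.1.** Started at $z$, the algorithm converges linearly to a critical zero of $R$ with probability at least $c_T(z)$. Hence $\phi_T\le\phi_{\rm lin}\le\phi_{\rm conv}$.

*Proof.* See Appendix C. ∎

**Definition 7.2.** A zero $p$ of $R$ is *regular* if, on a neighborhood of $p$, equation (2) holds, $K$ is bounded, $DR$ is Lipschitz and surjective, and $B$ is bounded and Lipschitz uniformly in $u$. Let $\Lambda_1(p)\ge\dots\ge\Lambda_k(p)$ be the Lyapunov exponents of $M_{0,n}(p)$.

A regular zero is *hyperbolic* if $k=d$, the space $\mathscr U$ is finite, every $M(p,u)$ is invertible, and no $\Lambda_j(p)$ is zero.

The iterates are *diffuse* if, conditionally on almost every sequence $(u_t)$, each $z_t$ has a Lebesgue density.

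For $k<d$, regular zeros form manifolds. The next three lemmas provide the converse of Lemma 7.1.

**Lemma 7.3.** If $z_t\to p$, where $p$ is regular and $\Lambda_1(p)<0$, then $c_T(z_T)\to1$.

Suppose in addition that the update is deterministic, and that $\|z_t-p\|\le\kappa q^t$ and $\|M(p)^t\|\le\kappa q^t$ for all $t\ge 0$ and some $q\in(0,1)$. Let $\bar K$ bound $K$ and the Lipschitz constants of $R$ and $M$ on $\bar{\mathtt B}_{1/\bar K}(p)$. Then, for an absolute constant $C$,
$$c_T(z_T)=1\quad\text{whenever}\quad T\ge\frac{C}{1-q}\log\frac{2\kappa\bar K}{1-q}.\tag{5}$$

*Proof.* See Appendix D. ∎

**Lemma 7.4.** If the iterates are diffuse, then linear convergence to a regular zero $p$ with $\Lambda_1(p)\ge0$ has probability zero.

*Proof.* See Appendix E. The difficulty is that the limit depends on the noise, so the ergodic theorem for a fixed $p$ does not apply to it. ∎

**Lemma 7.5.** Let $p$ be hyperbolic. Almost surely, if $z_t\to p$, then the convergence is linear.

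*Proof.* See Appendix F. ∎

The hypotheses of these lemmas hold generically.

**Lemma 7.6.** Suppose that Assumption 6.5 holds, and fix $(h',\vartheta)$. For almost every $v$, and then for almost every $\omega$:

1. The iterates are diffuse.
2. In cases (b) and (c), every zero of $R$ is regular. In case (b), the zeros are exactly the critical points.
3. In cases (a) and (b), almost every trajectory in $\mathtt A$ converges linearly to a regular zero.
4. In case (b) with an output bias, every zero is hyperbolic.

*Proof.* See Appendix G. ∎

### 7.2 Convergence to critical points

**Theorem 7.7.** Suppose that Assumption 6.1 holds, and fix a local model.

**(i) Validity.** With probability at least $1-\varepsilon$, for all posteriors $\rho$ and all $T\in\mathbb N$,
$$\mathbb P_\rho\{\mathtt A_{\rm conv}\}\ \ge\ \mathcal B(\rho,\phi_T).$$

If Assumption 6.5 also holds, then the following is true for almost every data set and every posterior.

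**(ii) Domination.** In cases (a) and (b),
$$\liminf_{T\to\infty}\mathcal B(\rho,\phi_T)\ge\mathcal B(\rho,\phi_{\mathtt A}).$$

**(iii) Exactness for linear convergence.** In cases (b) and (c),
$$\lim_{T\to\infty}\mathcal B(\rho,\phi_T)=\mathcal B(\rho,\phi_{\rm lin}).$$

**(iv) Exactness for convergence.** In case (b) with an output bias,
$$\lim_{T\to\infty}\mathcal B(\rho,\phi_T)=\mathcal B(\rho,\phi_{\rm conv}).$$

*Proof.* Apply Theorem 6.2 once, to $\phi_{\rm conv}$. By Lemma 7.1, $\mathcal B(\rho,\phi_{\rm conv})\ge\mathcal B(\rho,\phi_T)$ for every $T$. This proves (i).

Let $(h,\theta)$ be as in Lemma 7.6. By Lemmas 7.4 and 7.3, we have $c_T(z_T)\to1$ almost surely on the event of linear convergence to a regular zero. By Fatou's lemma, $\liminf_T\phi_T$ is at least the probability of that event. Therefore:

- Lemma 7.6(3) gives $\liminf_T\phi_T\ge\phi_{\mathtt A}$ in cases (a) and (b).
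- Lemmas 7.6(2) and 7.1 give $\phi_T\to\phi_{\rm lin}$ in cases (b) and (c).
- In the setting of (iv), all critical points are hyperbolic zeros. They are isolated, hence countable, so Lemma 7.5 gives $\phi_{\rm lin}=\phi_{\rm conv}$.

By Fubini's theorem, for almost every data set these relations hold at each $\theta_n$ for $\mathbb P_H$-almost every $h$. They thus hold $\rho$-almost everywhere for every posterior. Integrate over $h$, using Fatou's lemma or dominated convergence, and use that $\Phi^{-1}_{\lambda/N}$ is continuous and increasing. ∎

The expectations in $\phi_T$ can be replaced by samples.

**Corollary 7.8.** Fix $T$, and attach an independent random seed to each training problem. Use it to run $T$ iterations and to compute the score $\hat c$ with the expectations in (4) replaced by upper confidence bounds. Suppose that, for each $(h,\theta)$, these are jointly valid with probability at least $1-\delta$. Then, with probability at least $1-\varepsilon$, every posterior satisfies
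$$\mathbb P_\rho\{\mathtt A_{\rm conv}\}\ge\mathcal B(\rho,\hat c)-\delta.$$

*Proof.* The mean of $\hat c$ over the seed is at most $\phi_T+\delta\le\phi_{\rm conv}+\delta$. Apply Theorem 6.2 with the pairs of problem and seed as data. ∎

**Remark 7.9.**

1. Since $S\le K^m$, Hoeffding's inequality supplies the confidence bounds. For deterministic updates, one can take $\delta=0$.
2. Under the hypotheses of Theorem 6.3, we have $\phi_{\mathtt A}\le\phi_{\rm conv}$. The proof of (i) then also gives the bound $\mathcal B(\rho,\max\{\phi_T,\phi_{\mathtt A}\})$, which contains Theorem 6.3.
3. In (i), the horizon may be chosen after seeing the data. By (5), overestimating $K$ costs only a logarithmic number of iterations.

## 8 Examples

The gain over Theorem 6.3 can be as large as possible. In both examples, $z_0$ is Gaussian and $v$ is uniform on $(-1,1)$.

**A non-smooth problem.** Let $\ell(z)=|z|+\frac12(z-v)^2$ and $\tau=1$, so that $R(z)=z$. Let $z_{t+1}=z_t-\omega R(z_t)$, with $\omega$ uniform on $(0,1)$. The iterates converge linearly to the minimizer $0$. However, $|\ell'(z_t)|\ge1-|v|$ for all $t$, so the second condition in (1) fails.

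**A stochastic algorithm.** Let $\ell(z)=\frac12(z-v)^2$ and $z_{t+1}=z_t-\omega u_{t+1}(z_t-v)$. Take $\omega$ uniform on $[0.9,1.1]$ and $u_t$ uniform on $\{1,4\}$. The loss increases whenever $u_{t+1}=4$, so the first condition in (1) fails. Since $|1-\omega|\,|1-4\omega|\le0.34$, the strong law of large numbers gives linear convergence.

In both cases, $\phi_{\mathtt A}=0$ and $\phi_{\rm lin}=1$ almost everywhere. The bound of Theorem 6.3 is therefore negative for every sample size. For $\rho=\mathbb P_H$, $\lambda=N=250$ and $\varepsilon=0.05$, Theorem 7.7(iii) gives a bound above $0.98$ for all large $T$.

## 9 Conclusion

Convergence of a learned algorithm can be guaranteed from finitely many iterations, and on generic composite problems the guarantee is asymptotically exact.

The result has three limitations. First, it needs a valid constant $K$ and assumes exact arithmetic. Second, the comparison with Theorem 6.3 is proved under Assumption 6.5. This excludes the normalized-gradient architectures in the experiments of Sucker and Ochs, and Example B.3 shows that no computable bound can match theirs for all ReLU updates. Third, the noise must vanish with the residual. Stochastic approximation with persistent noise and decreasing step sizes is not covered.

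## Appendix A. Missing Definitions

*Definable* refers to a fixed o-minimal structure on the real field. One such structure contains all semi-algebraic functions and all networks built from ReLU, $\exp$ and $\log$. We use the following published facts.

**(F1)** (van den Dries, 1998). For each finite $j$, a definable map on $\mathbb R^d$ is $C^j$ outside a closed definable set of dimension less than $d$. Definable subsets of $\mathbb R^d$ of dimension less than $d$ are null. Definable maps do not increase dimension. A non-empty definable set $\mathtt E$ satisfies $\dim(\bar{\mathtt E}\setminus\mathtt E)<\dim\mathtt E$.

**(F2)** Proper, lower semi-continuous, definable functions are KL functions (Bolte et al., 2007). If a sequence satisfies (1) for a KL function, and $(z_t,\ell(z_t))\to(p,\ell(p))$ along a subsequence, then $z_t\to p$ and $p$ is critical (Attouch et al., 2013, Theorem 2.9).

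**(F3)** (Kingman, 1968). For products of bounded i.i.d. matrices, $\frac1n\log\sigma_j(M_{0,n})$ converges almost surely to a constant $\Lambda_j\in[-\infty,\infty)$, the $j$-th *Lyapunov exponent*. Moreover, $\Lambda_1+\dots+\Lambda_j$ is the limit and the infimum of $\frac1m\mathbb E\log\|\wedge^jM_{0,m}\|$, where $\|\wedge^jM\|=\sigma_1(M)\cdots\sigma_j(M)$.

**(F4)** Suppose that the matrices take finitely many invertible values. If they are block triangular, their exponents are those of the diagonal blocks (Hennion, 1984; Key, 1988). For each fixed $x\ne0$, the sequence $\frac1n\log\|M_{0,n}x\|$ converges almost surely to the top exponent on some non-zero, non-random invariant subspace (Furstenberg and Kifer, 1983).

## Appendix B. Counterexamples

Call a procedure *$T$-local* if it sees only the constant $K$, and the loss and update in arbitrarily small neighborhoods of $z_0,\dots,z_T$. In the first two examples, $z_0$ is uniform on $[1,2]$.

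**Example B.1 (The constant $K$ is needed).** Let $\ell(z)=z^2/2$, $R(z)=z$, $q\in[\frac12,1)$ and $K>2$. Consider $\mathcal A_i(z)=(1-b_i(z))z$ with
$$b_0=1-q,\qquad b_1(z)=(1-q)\min\{1,(K|z|-1)_+\}.$$
Both have a local model with $M=1-b_i$ and the constant $K$. For $\mathcal A_0$ we have $\phi_{\mathtt A}=1$. For $\mathcal A_1$ we have $z_t\ge q/K$ for all $t$, so $\phi_{\rm conv}=0$.

The updates agree on $|z|\ge2/K$, so a $T$-local procedure cannot distinguish them while $q^T>2/K$. In particular, truncating $\mathtt A$ at any fixed horizon makes Theorem 6.3 false. A valid $T$-local bound can be positive for $\mathcal A_0$ with probability above $\varepsilon$ only if
$$T\ge\frac{\log(K/2)}{\log(1/q)}\ge\frac{\log(K/2)}{2(1-q)}.$$
For $K\ge4/(1-q)$, this matches (5), where $\kappa=2$, up to a constant factor.

**Example B.2 (Degenerate losses must be excluded).** For $\eta\in[0,1]$, let $\ell_\eta(2)=4$ and
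$$\ell_\eta'(z)=\frac{z^2}{1+z^4}+\eta^2\big(1-z^2/\eta^2\big)_+^3,$$
where the last term is absent for $\eta=0$. Use gradient descent with step size $1/4$. The second and third derivatives of $\ell_\eta$ are bounded uniformly in $\eta$, so one constant $K$ serves for all $\eta$.

For $\eta=0$ we have $\frac34z_t\le z_{t+1}<z_t$ and $|\ell_0''|\le2$. The descent lemma then gives $\phi_{\mathtt A}=1$. For $0<\eta<(3/4)^T$, the $T$-local observations are the same, but $\ell_\eta$ has no critical point. Hence no $T$-local bound recovers Theorem 6.3 on all definable losses, even when $K$ is known.

**Example B.3 (Kinks at the solution must be excluded).** The halting problem for two-counter machines is undecidable (Minsky, 1967). Encode the instruction and the counters by $x\in\mathbb N_0^3$, with initial configuration $0$. We may assume that there is a single halting configuration $x^*$. One step has the form $x\mapsto x+\Delta(x)$, with $\Delta(x^*)=0$.

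The increment depends only on the instruction and on which counters vanish. It therefore extends to a ReLU network with rational weights that is constant on the cube of radius $1/3$ around each configuration. So does the indicator $\chi$ of $x^*$. For $z=(\sigma,y)\in\mathbb R^4$ with $\sigma>0$, put
$$\mathcal A(z)=\eta\big(\sigma,\;y+\sigma\Delta(y/\sigma)\big)+\sigma\chi(y/\sigma)\,(1,x^*),$$
with a rational $0<\eta\le1/(2+2\max_x\|\Delta(x)\|)$. Multiplying each bias by $\sigma$ shows that this is a bias-free ReLU network in $z$. Let $\ell=\frac12\|z\|^2$, and let $z_0$ be uniform on $[1,2]\times[-\frac13,\frac13]^3$.

While the machine runs, $y_t/\sigma_t$ follows its configuration with a constant offset, and $\|z_{t+1}\|\le\|z_t\|/2$. So $\phi_{\mathtt A}=1$ if it never halts. If it halts, $y_t/\sigma_t$ stays in the cube around $x^*$ and $\sigma_{t+1}=(1+\eta)\sigma_t$, so $\phi_{\rm conv}=0$. In both cases, each step is an invertible linear map, and the iterates are diffuse.

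A program that computes, from the weights, valid lower bounds on $\phi_{\rm conv}$ that approach $\phi_{\mathtt A}$ would recognize every non-halting machine. No such program exists.

## Appendix C. Proof of Lemma 7.1

Fix $m,s,r$ with $Kr\le1$ and $\mathbb E[G^s]<1$. Let $(y_j)$ be a trajectory, and put $e_j=\|R(y_j)\|$. If $j\le m$ and $y_0,\dots,y_j\in\bar{\mathtt B}_r(z)$, then summing the errors in (M3) gives
$$\|R(y_j)-M_{0,j}(z)R(y_0)\|\le KrS\sum_{i<j}e_i.$$
By induction, $e_j\le S(1+KrS)^je_0$. Thus, as long as the iterates involved lie in the ball,
$$K\sum_{i\le j}e_i\le\frac{Qe_0}{r}\quad(j<m),\qquad e_m\le Ge_0.\tag{6}$$

Now let $y_0=z$. The estimates (6) apply to successive blocks of length $m$, with i.i.d. copies $(Q_b,G_b)$ of $(Q,G)$. Put $X=\sum_{b\ge1}Q_b\prod_{a<b}G_a$. Since $s\le1$,
$$\mathbb E[X^s]\le\frac{\mathbb E[Q^s]}{1-\mathbb E[G^s]}.$$
By Markov's inequality, the event $\{Xe_0\le r^2\}$ has probability at least (4).

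On this event, suppose that $y_0,\dots,y_t$ lie in the ball. Then (M2) and (6) give
$$\|y_{t+1}-z\|\le K\sum_{i\le t}e_i\le Xe_0/r\le r.$$
Hence all iterates lie in the ball.

Choose $\nu>1$ with $\nu\,\mathbb E[G^s]<1$. The series $\sum_b\nu^b(Q_b\prod_{a<b}G_a)^s$ has finite mean, so it is finite almost surely. By (6) and (M2), the residuals and the steps then decay geometrically. The iterates converge linearly, and by (M1) their limit is a critical zero of $R$.

For a deterministic update, the probability of this outcome is $0$ or $1$, which justifies the rounding. The Markov property at time $T$ gives $\phi_T\le\phi_{\rm lin}$. ∎

## Appendix D. Proof of Lemma 7.3

By (F3), there is an $m$ with $\mathbb E\log\|M_{0,m}(p)\|<0$. Since $(x^s-1)/s$ decreases to $\log x$ as $s\downarrow0$, there is a dyadic $s$ with $\mathbb E\|M_{0,m}(p)\|^s<1$.

Near $p$, both $K$ and $S$ are bounded, so $SQ\to0$ uniformly as $r\to0$. Also, $M_{0,m}(z)\to M_{0,m}(p)$ as $z\to p$, uniformly in the noise. Hence, for a fixed small dyadic $r$, the quantity $\mathbb E[G^s]$ stays below a constant less than $1$ near $p$. Since $Q$ is bounded and $R(z_T)\to0$, we obtain $c_T(z_T)\to1$.

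For the quantitative claim, take $s=1$ and $m=\lceil\log(8\kappa)/(1-q)\rceil$, so that $\|M(p)^m\|\le1/8$. Let $r$ be the largest power of two not exceeding $1/(32m\kappa^2\bar K)$. Suppose that $\|z-p\|\le r^2/\bar K$. Then $\|R(z)\|\le r^2$ and $\|M(z)-M(p)\|\le r^2$. Expanding the powers gives
$$\|M(z)^j-M(p)^j\|\le\kappa\big((1+\kappa r^2)^j-1\big)\le\tfrac1{16}\qquad(j\le m).$$
Therefore $S\le2\kappa$, $Q\le1/(8\kappa)$ and $G\le1/2$, and (4) is positive. It thus suffices that $T\ge m$, $2^{-T}\le r$ and $\kappa q^T\le r^2/\bar K$. All three follow from (5). ∎

## Appendix E. Proof of Lemma 7.4

Cover the regular zeros by countably many open balls on which the conditions of Definition 7.2 hold. Fix one such ball $\mathtt U$ and a rational $q\in(0,1)$. It suffices to show that the following event is null:
$$\Omega_0=\{z_t\to p\in\mathtt U,\ \ R(p)=0,\ \ \Lambda_1(p)\ge0,\ \ \|z_t-p\|\le q^t\text{ eventually}\}.$$
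Let $L\ge1$ bound the norms and Lipschitz constants of $DR$ and $B$ on $\mathtt U$, and put $\Gamma=4L^4$. Choose $\alpha\in(0,1)$ with $20\alpha\log\Gamma<\log(1/q)$. Set $t_i=\lceil(1+\alpha)^i\rceil$ and $n_i=t_{i+1}-t_i$. Then $n_i\sim\alpha t_i$ and $n_{i+1}\sim(1+\alpha)n_i$. For large $i$,
$$n_i\le n_{i+1}\le2n_i,\qquad q^{t_i}\le\Gamma^{-20n_i}.\tag{7}$$

**Step 1: Block products at a fixed point.** Fix $y\in\mathtt U$ and $j\le k$. We claim that, almost surely,
$$X_i(y):=\max\Big\{-1,\frac1{n_i}\log\sigma_j\big(M_{t_i,t_{i+1}}(y)\big)\Big\}\ \longrightarrow\ X(y):=\max\{-1,\Lambda_j(y)\}.\tag{8}$$
The function $\psi(a,b)=\log\|\wedge^jM_{a,b}(y)\|$ is subadditive. Put $\Sigma=\Lambda_1(y)+\dots+\Lambda_j(y)$. If $\Sigma$ is finite, then (F3) and the inequality $\psi(t_i,t_{i+1})\ge\psi(0,t_{i+1})-\psi(0,t_i)$ give $\liminf_i\psi(t_i,t_{i+1})/n_i\ge\Sigma$.

For the upper bound, cut the block at the multiples of $m$. Since $n_i\sim\alpha t_i$, the strong law gives
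$$\limsup_i\psi(t_i,t_{i+1})/n_i\le\tfrac1m\mathbb E\max\{\psi(0,m),-A\}$$
for all $m,A\in\mathbb N$. The infimum of the right side is $\Sigma$. So the limit equals $\Sigma$, also when $\Sigma=-\infty$. Taking differences in $j$ gives (8), where we use $\sigma_j\le\sigma_{j-1}$ once an exponent is $-\infty$.

The same argument applies to the double blocks from $t_i$ to $t_{i+2}$, normalized by their lengths.

**Step 2: Block products at the random limit.** For an open interval $J$ with rational endpoints, let $\pi_i(y,J)=\mathbb P\{X_i(y)\notin J\}$. The variables $X_i(y)$ are independent. By Step 1 and the second Borel–Cantelli lemma,
$$\sum_i\pi_i(y,J)<\infty\quad\text{whenever }X(y)\in J.\tag{9}$$
This is a deterministic statement about every $y\in\mathtt U$, so we may use it at $y=p$.

The norm and the Lipschitz constant of $M$ on $\mathtt U$ are at most $\Gamma$. Hence, for every value of the noise,
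$$|X_i(y)-X_i(y')|\le(e\Gamma)^{n_i}\|y-y'\|\le\Gamma^{2n_i}\|y-y'\|.\tag{10}$$
On $\Omega_0$, the right side tends to zero for $y=z_{t_i}$ and $y'=p$, by (7). If $X(p)\in J$, choose a rational interval $J'\ni X(p)$ whose closure lies in $J$. Then $\pi_i(z_{t_i},J)\le\pi_i(p,J')$ for large $i$, and these numbers are summable by (9).

When $z_{t_i}\in\mathtt U$, the number $\pi_i(z_{t_i},J)$ is the conditional probability of $\{X_i(z_{t_i})\notin J\}$ given the past at time $t_i$. By Lévy's conditional Borel–Cantelli lemma, $X_i(z_{t_i})\in J$ eventually. There are only countably many $J$. Together with (10), this proves (8) for $y=p$, almost surely on $\Omega_0$.

For double blocks, treat even and odd $i$ separately. The factor in (10) is then at most $\Gamma^{6n_i}$, which (7) still absorbs.

**Step 3: Invariant cones.** Fix an outcome in $\Omega_0$ for which all limits of Step 2 hold. Let $\Lambda=\Lambda_1(p)\ge0$ have multiplicity $j$. With $\Lambda_{k+1}=-\infty$ and $\sigma_{k+1}=0$, put
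$$\gamma_0=\min\{1,\Lambda-\Lambda_{j+1}(p)\},\qquad\gamma=\tfrac12\min\{\gamma_0,\alpha\},\qquad H_i=e^{-\Lambda n_i}M_{t_i,t_{i+1}}(p).$$
Write $n=n_i$. By Step 2, there are numbers $\eta=\eta_i\ge1$ with $\log\eta=o(n)$ such that
$$\eta^{-1}\le\|H_i\|\le\eta,\quad\|H_{i+1}\|\le\eta,\quad\sigma_{j+1}(H_i)\le\eta e^{-\gamma_0n},\quad\sigma_j(H_{i+1}H_i)\ge\eta^{-1}.$$
Let $\mathtt C_i=\{x\ne0:\|H_ix\|\ge e^{-\gamma n}\|x\|\}$. We claim that, for large $i$,
$$x\in\mathtt C_i,\ \ \|x'-H_ix\|\le e^{-n}\|x\|\quad\Longrightarrow\quad\|x'\|\ge\tfrac12e^{-\gamma n}\|x\|,\ \ x'\in\mathtt C_{i+1}.\tag{11}$$

The norm estimate follows from $\gamma\le1/2$. Let $W_1$ be spanned by the first $j$ right singular vectors of $H_{i+1}H_i$. Let $W_2$ be spanned by the last $k-j$ right singular vectors of $H_i$. Once $\eta^3e^{-\gamma_0n}\le1/2$, these spaces meet only in zero, so $x=x_1+x_2$ with $x_l\in W_l$. We have
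$$\|x_1\|\le\eta\|H_{i+1}H_i(x-x_2)\|\le\eta^3\|x\|+\tfrac12\|x_2\|,$$
and therefore $\|x_2\|\le4\eta^3\|x\|$. It follows that
$$\|x'-H_ix_1\|\le5\eta^4e^{-\gamma_0n}\|x\|\le10\eta^4e^{-\gamma_0n/2}\|x'\|.$$
Also, $\|H_{i+1}H_ix_1\|\ge\eta^{-2}\|H_ix_1\|$. Hence, for large $i$,
$$\|H_{i+1}x'\|\ge\big(\eta^{-2}-20\eta^5e^{-\gamma_0n/2}\big)\|x'\|\ge e^{-\gamma n_{i+1}}\|x'\|.$$
This proves (11).

**Step 4: Comparing two trajectories.** For the given noise, let $\mathtt E_i$ be the set of points whose trajectory $(z'_t)$, started at time $t_i$, satisfies $\|R(z'_t)\|\le Lq^t$ for all $t\ge t_i$. For large $i$, we have $z_{t_i}\in\mathtt E_i$. Put $\Delta_t=z'_t-z_t$ and $\delta_t=R(z'_t)-R(z_t)$. We show that, for large $i$, no point of $\mathtt E_i$ satisfies
$$\delta_{t_i}\in\mathtt C_i,\qquad\|\Delta_{t_i}\|\le\Gamma^{3n_i}\|\delta_{t_i}\|.\tag{12}$$

Choose a ball $\mathtt V\subset\mathtt U$ around $p$ on which $L\|R\|\le1$ and which every $\mathcal A(\cdot,u)$ maps into $\mathtt U$. On $\mathtt V$, the update is $(2+L^2)$-Lipschitz, and the matrix $\tilde M$ from (3) is $(3L^2+L^4)$-Lipschitz. Both constants are at most $\Gamma$, and $\tilde M(p,u)=M(p,u)$. While both trajectories lie in $\mathtt V$, we therefore have
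$$\|\delta_{t+1}-M(p,u_{t+1})\delta_t\|\le\Gamma\|z'_t-p\|\|\delta_t\|+\Gamma\|\Delta_t\|\|R(z_t)\|,\tag{13}$$
$$\|\Delta_{t+1}-\Delta_t\|\le L\|\delta_t\|+L\|\Delta_t\|\|R(z_t)\|.\tag{14}$$

Suppose that (12) holds, and write $a=\|\delta_{t_i}\|$. By (7), $a\le2L\Gamma^{-20n}$. Below, implicit constants depend only on $L$, and the thresholds on $i$ do not depend on $z'$. By induction on $t\in[t_i,t_{i+1}]$,
$$\|\Delta_t\|\le\Gamma^{t-t_i}\|\Delta_{t_i}\|\le\Gamma^{4n}a,\qquad\|z'_t-p\|=O(\Gamma^{-16n}),\qquad z'_t\in\mathtt V.$$
Since $\|\delta_t\|\le L\|\Delta_t\|$, the right side of (13) is $O(\Gamma^{-12n}a)$. Summing these errors gives
$$\|\delta_t-M_{t_i,t}(p)\delta_{t_i}\|=O(n\Gamma^{-11n}a)\le e^{-n}a.$$
Thus $\|\delta_t\|\le2\Gamma^na$ on the block, and (14) gives $\|\Delta_{t_{i+1}}\|\le2\Gamma^{3n}a$.

Because $\Lambda\ge0$, we can apply (11) to $x=\delta_{t_i}$ and $x'=e^{-\Lambda n}\delta_{t_{i+1}}$. We obtain
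$$\delta_{t_{i+1}}\in\mathtt C_{i+1},\qquad\|\delta_{t_{i+1}}\|\ge\tfrac12e^{-\gamma n}a.$$
As $\gamma\le\alpha/2$, we have $4e^{\gamma n}\Gamma^{3n}\le\Gamma^{3n_{i+1}}$ for large $i$. So (12) holds at $i+1$, and by induction at all later indices. Consequently,
$$\liminf_l\frac1{t_l}\log\|\delta_{t_l}\|\ge-\gamma>\log q.$$
This contradicts $\|\delta_t\|\le2Lq^t$.

**Step 5: Density points.** For large $i$, a top right singular vector of $H_i$ lies in the interior of $\mathtt C_i$. Since $DR(p)$ is surjective, this unit vector has a preimage $x$ under $DR(z_{t_i})$ whose norm is bounded independently of $i$. By differentiability, (12) holds for $z'_{t_i}=z_{t_i}+sx'$ whenever $x'$ is close to $x$ and $s>0$ is small. Thus $\mathtt E_i$ misses a truncated open cone with vertex $z_{t_i}$. So $z_{t_i}$ belongs to $\mathtt E_i$ but is not a density point of it.

The sets $\mathtt E_i$ are determined by the noise, and membership is jointly measurable in the point and the noise. By Lebesgue's density theorem and diffuseness, the event just described has probability zero for each $i$. Hence $\Omega_0$ is null. ∎

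## Appendix F. Proof of Lemma 7.5

**Step 1: A contracting subspace with expanding quotient.** Discard the points of $\mathscr U$ of probability zero. Let $W$ be a maximal subspace that is invariant under all $M(p,u)$ and has negative top exponent, allowing $W=\{0\}$. With respect to $W\oplus W^\perp$,
$$M_{0,m}(p)=\begin{pmatrix}P_m&*\\0&\bar M_m\end{pmatrix}.$$
By (F4), hyperbolicity and maximality, every non-zero invariant subspace of the lower block has positive top exponent. By (F4) and bounded convergence, $\frac1n\mathbb E\log\|\bar M_nw\|$ therefore has a positive limit for each unit vector $w\in W^\perp$.

By compactness, we can choose measurably $n(w)\le n_0$ with $\mathbb E\log\|\bar M_{n(w)}w\|\ge1$. Concatenate such blocks, each chosen for the current direction, until time $m$ is reached. This takes between $m/n_0$ and $m$ blocks and overshoots by at most $n_0$ steps. Optional stopping gives $\mathbb E\log\|\bar M_mw\|\ge m/n_0-O(1)$, uniformly in $w$.

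We can thus fix a large $m$ and a small $\zeta\in(0,1)$ such that
$$\alpha=\|P_m\|+\zeta,\qquad\beta=\|\bar M_mw\|-\zeta$$
are bounded above and away from zero, with $\mathbb E\log\alpha<0<\inf_{\|w\|=1}\mathbb E\log\beta$. Expanding at $s=0$, we find $s\in(0,\frac12]$ and $\eta>0$ such that, uniformly in unit vectors $w$,
$$\mathbb E[\alpha^{2s}\beta^{-s}]\le1,\qquad\mathbb E[\beta^{-s}]\le1,\qquad\mathbb E[\beta^s]\ge1+\eta.\tag{15}$$

**Step 2: Escape from a cone.** Write $R(z_{nm})=x_n=(y_n,w_n)\in W\oplus W^\perp$. For small $r$, the residual maps a neighborhood $\mathtt V_r$ of $p$ diffeomorphically onto the open ball of radius $r$. By (3), there is a constant $C\ge1$, independent of $r$, such that $z_{nm}\in\mathtt V_r$ implies $\|x_{n+1}\|\le C\|x_n\|$ and
$$\|y_{n+1}\|\le\|P_m\|\|y_n\|+C\|w_n\|+C\|x_n\|^2,\qquad\|w_{n+1}-\bar M_mw_n\|\le C\|x_n\|^2.$$
Here each step uses an independent copy of $(P_m,\bar M_m)$. Put $\delta=\zeta/(2C)$, and let $r\le\delta^2/2$. Then, on $\mathtt V_r$,
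$$\|y_{n+1}\|\le(\|P_m\|+\zeta/2)\|y_n\|+2C\|w_n\|.\tag{16}$$

Let $\mathtt D\subset\mathtt V_r$ be the set where $w\ne0$ and $\|y\|^2\le\delta\|w\|$. On $\mathtt D$ we have $C\|x\|^2\le\zeta\|w\|$, so $\|w_{n+1}\|\ge\beta\|w_n\|$, with $\beta$ evaluated at $w_n/\|w_n\|$. Put $\Psi_n=(\|y_n\|^2/\|w_n\|)^s$, and let $\mathbb E_n$ condition on the past at time $nm$. By (15) and (16), on $\mathtt D$,
$$\mathbb E_n\Psi_{n+1}\le\Psi_n+(2C)^{2s}\|w_n\|^s,\qquad\mathbb E_n\|w_{n+1}\|^s\ge(1+\eta)\|w_n\|^s.$$
Consequently, when stopped at the first exit from $\mathtt D$, both $\|w_n\|^{-s}$ and
$$Y_n=\Psi_n+\eta^{-1}(2C)^{2s}\big((Cr)^s-\|w_n\|^s\big)$$
are non-negative supermartingales.

Start at a point of $\mathtt V_r$ with $4C\|w\|>\zeta\|y\|$. Then $\|y\|^2/\|w\|\le2r/\delta$, so the point lies in $\mathtt D$ and $Y_0=O(r^s)$. Fix $r$ so small that $Y_0\le\delta^s/2$. By the maximal inequality, the chain leaves $\mathtt D$ with $\|y_n\|^2>\delta\|w_n\|$ with probability at most $1/2$. Almost surely, it does not converge to $p$ within $\mathtt D$, since $\|w_n\|^{-s}$ would then diverge. So it stays in $\mathtt V_r$ and converges to $p$ with probability at most $1/2$.

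**Step 3: Conclusion.** Fix $n_1$, and consider the event that $z_{nm}\to p$ and $z_{nm}\in\mathtt V_r$ for all $n\ge n_1$. By Lévy's zero-one law, its conditional probability tends to $1$ almost surely on the event itself. By Step 2 and the Markov property, $4C\|w_n\|\le\zeta\|y_n\|$ for all large $n$. This is automatic if $W^\perp=\{0\}$.

Now (16) gives $\|y_{n+1}\|\le\alpha_n\|y_n\|$, with i.i.d. copies $\alpha_n$ of $\alpha$. Since $\mathbb E\log\alpha<0$, the strong law shows that $x_n\to0$ geometrically. Near $p$, the residual is a diffeomorphism and the updates are Lipschitz and fix $p$. Hence $z_t\to p$ linearly. Take the union over $n_1$. ∎

## Appendix G. Proof of Lemma 7.6

**Part 1.** The complement of $\mathtt O$ is null by (F1). Fix $v$ and $u$. At almost every $z$, all maps $B_l(\cdot,u)R$ are differentiable, and
$$\det D_z\mathcal A=\det\Big(I+\sum_l\omega_lD_z(B_lR)\Big).$$
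This is a polynomial in $\omega$ with value $1$ at $\omega=0$. By Fubini's theorem, for almost every $\omega$ it is non-zero for almost every $(u,z)$. By the area formula, preimages of null sets under $\mathcal A(\cdot,u)$ are then null for almost every $u$. This property passes to compositions. Since $z_0$ has a density, the iterates are diffuse.

**Part 2.** Case (c) is Sard's theorem. In case (b), the map $\Pi=\operatorname{prox}_{\tau g}$ is definable and $(1-\tau\mu)^{-1}$-Lipschitz, and
$$z=\Pi(x)\iff(x-z)/\tau\in\partial g(z).\tag{17}$$
Thus the zeros of $R$ are exactly the critical points.

Consider the normal map of Robinson (1992),
$$\mathcal N(x)=\nabla f(\Pi(x))+(x-\Pi(x))/\tau.$$
By (F1) and Sard's theorem, almost every $v$ has the following property: at every solution $x$ of $\mathcal N(x)=v$, the map $\Pi$ is locally $C^2$ and $D\mathcal N(x)$ is invertible.

If $R(p)=0$, then $x=p-\tau\nabla f(p)+\tau v$ is such a solution, so $p\in\mathtt O$. With $J=I-\tau\nabla^2f(p)$,
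$$\det DR(p)=\det(I-D\Pi(x)J)=\det(I-JD\Pi(x))=\det(\tau D\mathcal N(x))\ne0.$$
Hence $p$ is regular.

**Part 3.** Take a trajectory in $\mathtt A$. It is bounded and $\ell$ is lower semi-continuous, so its losses are bounded below. By (1), the steps and the subgradients $\xi_t$ tend to zero. Along a subsequence with limit $p$, we have $\ell(z_t)\to\ell(p)$. In case (a), this is continuity. In case (b), it follows from lower semi-continuity and the local weak convexity inequality
$$\ell(z)-\ell(p)\le\langle\xi,z-p\rangle+C\|z-p\|^2,\qquad\xi\in\partial\ell(z).\tag{18}$$
By (F2), the whole trajectory converges to $p$, and $p$ is critical. We claim that $p$ is regular and that, for $z$ near $p$,
$$\ell(z)-\ell(p)\le C'\|\xi\|^2\quad\text{for all }\xi\in\partial\ell(z).\tag{19}$$

In case (a), let $\mathtt G$ be the graph of $\nabla f$ over $\mathtt O$. By (F1) and Sard's theorem, almost every $v$ is a regular value of $\nabla f|_{\mathtt O}$ and is not the second coordinate of a point of $\bar{\mathtt G}\setminus\mathtt G$. By Part 1, almost surely all $z_t$ lie in $\mathtt O$, so $(z_t,\nabla f(z_t))\to(p,v)$. Therefore $p\in\mathtt O$ and $\nabla^2f(p)$ is invertible. This gives regularity, and (19) follows by Taylor expansion.

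In case (b), regularity is Part 2. For $\xi\in\partial\ell(z)$, equation (17) gives $z=\Pi(z-\tau\nabla f(z)+\tau v+\tau\xi)$. Hence $\|R(z)\|\le\tau\|\xi\|/(1-\tau\mu)$. Since $\|z-p\|=O(\|R(z)\|)$ near $p$, inequality (18) implies (19).

Put $e_t=\ell(z_t)-\ell(p)\ge0$. For large $t$, (1) and (19) give
$$e_{t+1}\le\frac{C'b^2}{a}(e_t-e_{t+1}).$$
So $e_t$ decays geometrically. Since $\|z_{t+1}-z_t\|^2\le e_t/a$, the convergence is linear.

**Part 4.** The zeros are isolated, hence countable, and they do not depend on $\omega$. It thus suffices to treat one zero $p$. Put $H=DR(p)$ and $M_\omega(u)=I+HB_\omega(p,u)$. For each $u$, the polynomial $\det M_\omega(u)$ equals $1$ at $\omega=0$. So all these matrices are invertible for almost every $\omega$.

In the deterministic case, a zero exponent means an eigenvalue on the unit circle. Its conjugate is also an eigenvalue, so $\det(M_\omega\otimes M_\omega-I)=0$. This polynomial in $\omega$ is non-zero, because its leading coefficient in the weight of the identity matrix is $\det(H\otimes H)\ne0$. Its zero set is therefore null.

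If the $B_l$ include a basis of the constant matrices, choose $\omega^*$ with $B_{\omega^*}=-H^{-1}$. Then $M_\omega(u)=HB_{\omega-\omega^*}(p,u)$ is linear in $\omega-\omega^*$. Multiplying $\omega-\omega^*$ by $c>0$ adds $\log c$ to every Lyapunov exponent. Each ray from $\omega^*$ thus contains at most $d$ points with a zero exponent. These points form a Borel set, which is null by integration in polar coordinates. ∎
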